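# Intervening on All Formal Language Tasks at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

To measure how much data a language model needs for one task, an experimenter must vary the amount of that task while the others stay fixed. For corpora drawn from probabilistic finite automata, this means sampling conditioned on the exact counts of $d$ tasks. Known methods take time exponential in $d$. We show that the difficulty is governed by *coverage*, the expected number of strings containing a task once the automaton is reweighted to match the requested counts. For state and transition tasks, we give a polynomial-time sampler whenever every coverage is at least $Cd$, where $C$ is an absolute constant. The topology and weights are arbitrary, and any fixed number of tasks can be exempted from the condition. This threshold is nearly optimal. The problem is NP-hard at coverage $d/\log d$, and the randomized exponential time hypothesis rules out polynomial time at coverage of order $d/\log\log d$. Symbol tasks behave differently. Our sampler handles them in bigram models, but in trigram models they are as hard as worst-case lattice problems at every polynomial coverage.

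## 1 Introduction

A language model learns many tasks from one corpus, and the frequencies of those tasks are entangled. Snæbjarnarson et al. (2026) study this entanglement in corpora generated by a probabilistic finite automaton (PFA), treating its states, transitions and symbols as tasks. They show that correlating the count of a task with performance can mislead. Their remedy is to intervene: their binning semiring samples a corpus in which one chosen task occurs exactly $N$ times.

Such an intervention also moves the other tasks. Take their running example, whose parity component has states ODD and EVEN. Half of the transitions leaving ODD enter EVEN, and each entry is followed by two transitions out of EVEN on average. Forcing $N$ transitions out of ODD therefore produces $N$ transitions out of EVEN in expectation. If the model improves with $N$, the experiment cannot say which count is responsible. To find out, we must prescribe both counts, and in a larger automaton all of them.

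Existing samplers do not scale to this. Dynamic programming over the counts $N_1,\dots,N_d$ needs $\prod_i(N_i+1)$ bins (Denise et al., 2010). Rejection from a reweighted automaton needs about $N^{d/2}$ trials (Bodini and Ponty, 2010). Some obstacle is unavoidable, since asking one string to visit every state once is the Hamiltonian path problem. A training corpus, however, has many strings, and most tasks appear in many of them. We determine how far this helps.

Our main result (Theorem 3) is a polynomial-time sampler for any number $d$ of state and transition tasks, provided that they are spread over $\Omega(d)$ strings each. The task under study can be exempted, so its count can be swept over the whole feasible range. The sampler draws a weighted perfect matching and corrects it by a determinant. The main work is to show that, after one linear reweighting, this determinant fluctuates only by a constant factor.

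We then prove two limits. (i) The number of strings per task cannot be reduced by more than a factor of order $\log\log d$, assuming the randomized exponential time hypothesis (Theorem 7). (ii) For symbol tasks, no polynomial number of strings suffices, under a standard lattice assumption (Theorem 8). Thus state and symbol interventions, which have the same cost one at a time, separate when applied jointly.

## 2 Preliminaries

**Basics.** We write $[d]=\{1,\dots,d\}$ and $V=\{0,\dots,d\}$. An *edge* is a pair $e=(u,v)\in V^2$. Matrices indexed by $V$ are treated as vectors indexed by edges. We abbreviate $w^f=\prod_e w_e^{f_e}$ and $f!=\prod_e f_e!$. The letters $C,C_0,C_1,\dots$ denote absolute constants that are at least $1$.

**Automata and Tasks.** A PFA has rational weights and defines a distribution over finite paths. A *corpus* is a sequence of $K$ independent paths. A *task* is a set of transitions, and its *count* is the number of times the corpus traverses them.

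A task is *outgoing* if its transitions leave a common state, and *incoming* if they enter a common state. A family of tasks is **local** if each task is assigned one of these kinds, and any two tasks of the same kind are disjoint or nested. Any mixture of state tasks (all transitions leaving a state) and single transitions is local. So is the family of symbol tasks in a bigram model, whose state is the last symbol emitted.

**Random Tables.** Let $w$ be a nonnegative matrix, and let $a,b$ be nonnegative integer vectors. A *real table* is a nonnegative matrix with row sums $a$, column sums $b$, and support inside that of $w$. A *table* is a real table with integer entries. By flow integrality, a table exists whenever a real table does. The **table law** gives a table $f$ probability
$$\frac{w^f/f!}{Z(a,b)},\qquad Z(a,b)=\sum_f \frac{w^f}{f!}.$$

Repeat row $u$ of $w$ exactly $a_u$ times and column $v$ exactly $b_v$ times. The resulting matrix has permanent $a!\,b!\,Z(a,b)$, and its weighted perfect matchings project to the table law. By Jerrum, Sinclair and Vigoda (2004), we can therefore sample the table law within total variation $\varepsilon$ and estimate $Z$ within relative error $\varepsilon$. The time is polynomial in the size of $w$, in $\sum_u a_u$ and in $1/\varepsilon$.

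The **calibration** of $w$ is the real table $x$ minimizing $\sum_e x_e\log(x_e/w_e)$. Its support contains that of every real table, because $t\log t$ has slope $-\infty$ at $0$. On that support, $\log(x_{uv}/w_{uv})$ is a row term plus a column term, by Lagrange multipliers. Hence $x$ and $w$ define the same table law.

## 3 A Causal Model for Several Tasks

A **request** consists of a number of strings $K=N_0$ and counts $N_1,\dots,N_d$. We write $T=\sum_{u\in V}N_u$. The request is *feasible* if a random corpus meets it with positive probability.

The **joint intervention** draws an automaton from its original distribution and then draws a corpus conditioned on the request. For $d=1$ this is the exact-count intervention of Snæbjarnarson et al. (2026). Comparing a trained model's performance under two requests that differ only in $N_1$ measures the effect of task 1 with the other counts held fixed. This is the analogue of a controlled direct effect (Pearl, 2001).

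From now on the automaton is fixed and every $N_i\ge1$. A task with count zero is handled by deleting its row and column from the matrix $P$ below.

## 4 Sampling Under Joint Constraints

### 4.1 Skeletons and Coverage

Fix a local family. The *skeleton* of a corpus lists its task occurrences in order, with a $0$ at every string boundary. Let $f_{uv}$ be the number of times $v$ immediately follows $u$. A corpus meets the request exactly when $f$ has row and column sums $(N_u)_{u\in V}$. Let $\tau(f)$ be the total weight of spanning trees directed toward $0$, where edge $e$ has weight $f_e$.

**Lemma 1 (Skeleton).** *The skeleton is a Markov chain on $V$, and its transition matrix $P$ is computable in polynomial time. A table $f$ has probability*
$$K!\prod_{i=1}^d (N_i-1)!\;\cdot\;\tau(f)\,\frac{P^f}{f!}.\tag{1}$$
*Given $f$, a corpus can be drawn from its conditional law in time polynomial in the automaton size, $T$ and the output length.*

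*Proof.* See Appendix C.1.

**Definition 2 (Coverage).** Let $x$ be the calibration of $P$ to the request, and let $P^*_{uv}=x_{uv}/N_u$. The **coverage** of task $i$ is
$$c_i=K\cdot\Pr\nolimits_{P^*}[\text{an excursion from }0\text{ visits }i].$$

If the request equals the automaton's expected counts, then $P^*=P$, and $c_i$ is simply the expected number of strings containing task $i$. Scaling the request scales every coverage by the same factor.

**Theorem 3 (Joint Sampling).** *There is an absolute constant $C$ with the following property. Take a PFA, a local family of $d$ tasks, a request, and a set $R\subsetneq[d]$ of $r$ exempt tasks. Suppose that*
$$c_i\ \ge\ C(r+1)d\qquad\text{for every } i\notin R.\tag{2}$$
*Then a randomized algorithm decides whether the request is feasible. If it is, the algorithm samples the joint intervention within total variation $\varepsilon$. It also estimates the probability of the request within relative error $\varepsilon$, with probability at least $3/4$.*

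*The running time is $T^{O(r)}$ times a polynomial in the automaton size, $T$, $1/\varepsilon$ and the output length. If $R=\emptyset$, the request is always feasible.*

*Proof.* See Appendix C.7.

For example, suppose that each background task appears in a constant fraction of the calibrated strings. Then $O(d)$ strings suffice to hold all of them fixed while one exempt task varies. The next result shows that good coverage under the original automaton survives unless the request is very unlikely.

**Proposition 4 (Coverage of Likely Requests).** *Let $c_i^0$ be the expected number of strings containing task $i$ in an unconditioned corpus. If the request has probability greater than $e^{-c_i^0/8}$, then $c_i\ge c_i^0/2$.*

*Proof.* See Appendix C.1.

### 4.2 The Sampler

Apart from the factor $\tau(f)$, the law (1) is a table law. We absorb the linear part of $\log\tau$ into the weights and handle the remainder by rejection. Exempt tasks are treated by enumerating their outgoing tree edges.

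Put $I=[d]\setminus R$, $c=\min_{i\in I}c_i$ and $D=(r+1)(d+1)$. Let $\mathbf 1_u\in\mathbb R^I$ be the unit vector of $u$, with $\mathbf 1_u=0$ for $u\notin I$. For $e=(u,v)$ put $\partial_e=\mathbf 1_u-\mathbf 1_v$. For any edge vector $y$, define
$$L(y)=\sum_{e=(u,v)}y_e\,\mathbf 1_u\partial_e^\top,\qquad F(y)=\det L(y).$$
By the matrix-tree theorem, $F(y)$ is the total weight of spanning forests directed toward the root set $\{0\}\cup R$. Let $G=L(x)^{-1}$, extended by zero outside $I\times I$. The gradient of $\log F$ at $x$ is
$$\ell_{uv}=G(u,u)-G(v,u).$$

An *exit set* $A$ is an acyclic set of edges consisting of one edge out of each vertex of $R$. Let $g(f)=\sum_A\prod_{e\in A}f_e$. A tree directed toward $0$ splits into a forest and an exit set, so $\tau\le Fg$. When $R=\emptyset$, we have $g=1$ and $\tau=F$.

Define a proposal law $\mu$ on tables, and two weights:
$$\mu(f)\propto g(f)\,e^{\langle\ell,f\rangle}\frac{P^f}{f!},\qquad W(f)=\frac{F(f)}{F(x)}e^{-\langle\ell,f-x\rangle},\qquad H(f)=W(f)\,\frac{\tau(f)}{F(f)g(f)}.$$
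We set $H=0$ when $\tau=0$. The law (1) is proportional to $\mu H$.

```
Algorithm 1: SampleJointCorpus
1  compute P, its calibration x, and the gradient ℓ
2  repeat
3      draw f from μ, using weighted perfect matchings
4  until f is accepted, with probability min(1, H(f)/Γ)
5  return a corpus drawn conditionally on f        # Lemma 1
```

The cap $\Gamma$ is of order $T^{3r}/\varepsilon$.

### 4.3 Why Rejection Succeeds

The first ingredient says that a random table stays near its calibration. Its additive error is the number of rows, whatever the margins and weights. This is why (2) contains no logarithm.

**Theorem 5 (Table Concentration).** *Let $f$ follow a table law with $n$ rows and calibration $x$. For every real matrix $\theta$,*
$$\log\mathbb E\,e^{\langle\theta,f-x\rangle}\le n+\sum_e x_e\left(e^{2\theta_e}-1-2\theta_e\right).$$

*Proof.* See Appendix C.2.

We use this to split $f-x$ into a part that is small in a norm adapted to $L(x)$ and a nonnegative part of total mass $O(D)$. Neither part changes $W$ much.

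**Theorem 6 (Bounded Weights).** *Assume (2) with $C$ sufficiently large, and suppose that some table has $g(f)>0$. Then $\mathbb E_\mu H^2\le 9$ and $\mathbb E_\mu H\ge T^{-3r}/5$.*

*Proof.* See Appendices C.3–C.6.

## 5 Limits in Two Settings

**State Tasks Below the Threshold.** Slightly below linear coverage, even the automaton's own expected counts can be hard to realize. Counts are written in unary in this section.

**Theorem 7 (Coverage Threshold).** *Consider deterministic PFAs with $d$ state tasks, and requests equal to the expected counts.*

1. *For every constant $\gamma>0$, deciding feasibility is NP-hard even when all $c_i\ge\gamma d/\log d$. Hence there is no polynomial-time sampler with total variation error $1/2$ unless $\mathrm{NP}=\mathrm{RP}$.*
2. *There is $\delta>0$ such that, under the randomized exponential time hypothesis, no such sampler exists even when all $c_i\ge\delta d/\log\log d$.*

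*Proof.* See Appendix C.8.

**Symbol Tasks.** The *short integer solution* (SIS) problem gives a uniform matrix $A\in\mathbb Z_q^{n\times m}$. It asks for a nonzero $z\in\mathbb Z^m$ with $Az\equiv0\pmod q$ and $\|z\|_2\le\beta$. Let $m$, $\beta$ and the prime $q\ge\beta n$ be polynomial in $n$. Then solving SIS with non-negligible probability is at least as hard as approximating the shortest independent vectors problem, on all $n$-dimensional lattices, within a polynomial factor (Micciancio and Regev, 2007; Gentry et al., 2008).

**Theorem 8 (Symbol Interventions).** *Fix an integer $k\ge1$. There is an efficiently samplable family of trigram models, given as deterministic PFAs with state set $Q$, and a polynomial corpus size, with the following properties. Draw a corpus from the model and request its symbol counts.*

1. *Except with negligible probability, every symbol and every transition occurs in at least $|Q|^k$ of its strings.*
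2. *Suppose that a polynomial-time algorithm, given the model and the request, finds any corpus of the model meeting the request with non-negligible probability. Then SIS, with parameters as above, can be solved in polynomial time with non-negligible probability.*

*Proof.* See Appendix C.9.

## 6 Conclusion

The counts of all states and transitions of a PFA can be prescribed together in polynomial time, once the background tasks are spread over linearly many strings. One can therefore vary a single task while its neighbors stay fixed. The linear requirement is nearly necessary, and the corresponding statement for symbols fails already for trigram models, under the assumptions above. Appendix A lists what remains open.

## Impact Statement

This work is theoretical. It identifies which controlled experiments on formal-language training data can be carried out efficiently.

## A Limitations

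The sampler is approximate, its constants are not optimized, and we report no experiments. A factor of order $\log\log d$ separates Theorems 3 and 7. We treat exact counts only, not joint versions of the at-least-once intervention. The results concern the generation of training data and do not predict any learner's performance.

## B Related Work

The closest work is that of Snæbjarnarson et al. (2026), who control one count. Denise et al. (2010) and Bodini and Ponty (2010) control several counts at exponential cost. Reweighting so that expected counts match the request is central to both. When *every* transition count is prescribed, the problem reduces to sampling an Euler tour, which Kandel et al. (1996) solved. We use their method in Lemma 1. The difficulty here is to sample the unspecified transition counts.

Dyer et al. (1998) sample Hamilton cycles in dense graphs by drawing 2-factors until one is connected. That approach does not work directly in our setting. For a given table, the fraction of matchings that form a single cycle is $\tau(f)/\prod_uN_u$, which can be exponentially small in $d$ however large the counts are.

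The principle that a random table lies near an entropy optimizer appears in Barvinok (2010) and Lyu and Mukherjee (2024). Duan et al. (2026) develop it for the table law used here. Our proof of Theorem 5 uses alternating-path switching as in Jerrum et al. (2004). It also rescales by ratios of permanents, in the spirit of the anchor rescaling of Chen et al. (2026).

The Gaussian smoothing in Lemma 11 is the PAC-Bayesian technique of Catoni and Giulini (2017). Measuring an Eulerian Laplacian against its symmetrization follows Cohen et al. (2017). Theorem 8 adapts the collision argument for the function of Ajtai (1996).

## C Proofs

### C.1 Skeletons and Coverage

*Proof of Lemma 1.* Build a finite Markov chain with one node for each state, transition and task, and a boundary node $0$. Node $0$ moves to the initial states with their initial weights, and each state moves to $0$ with its final weight.

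The outgoing tasks at a state form a tree under inclusion, with the state at the root and its transitions at the leaves. The chain descends this tree, choosing children in proportion to their total weight. From a transition it passes through the incoming tasks containing that transition, in increasing order, and then reaches the target state. Excursions from $0$ correspond to paths of the PFA, with the same probabilities. The count of a task is the number of visits to its node.

The skeleton is this chain observed on $V$, so it is Markov, and $P$ is found by solving linear systems. Given the skeleton, the unobserved segments are independent. Each is the chain conditioned on the next node of $V$ that it hits, and can be sampled step by step from the hitting probabilities.

Every skeleton with table $f$ has probability $P^f$. Their number is $K!\prod_i(N_i-1)!\,\tau(f)/f!$, by the BEST theorem (van Aardenne-Ehrenfest and de Bruijn, 1951; Whittle, 1955). This proves (1). To draw one uniformly, sample a weighted tree directed toward $0$, one edge at a time using determinants. Order the edges out of each vertex uniformly, with the tree edge last, and follow these orders from $0$. ∎

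*Proof of Proposition 4.* The request is feasible, so the support of $x$ is strongly connected. Hence $x_e/K$ is the expected count of $e$ in a $P^*$-excursion. Therefore $\Delta=\sum_ex_e\log(P^*_e/P_e)$ is $K$ times the Kullback–Leibler divergence of the $P^*$-excursion law from the $P$-excursion law.

On the support of $x$, $\log(P^*/P)$ is a row term plus a column term. So every table satisfies $P^f=e^{-\Delta}(P^*)^f$, and the request has probability at most $e^{-\Delta}$. Suppose $c_i<c_i^0/2$. Data processing and the Bernoulli bound $\mathrm{kl}(s\|t)\ge(t-s)^2/(2t)$, valid for $s\le t$, give $\Delta\ge c_i^0/8$. This contradicts the hypothesis. ∎

### C.2 Table Concentration

*Proof of Theorem 5.* Delete rows and columns with zero margin, and take $x$ itself as the weight matrix. Both sides of the inequality are continuous as $x$ ranges over the nonnegative matrices with margins $a,b$. We may therefore assume $x>0$.

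Put $w_e=x_ee^{\theta_e}$. Let $Z$ be the partition function for $w$, and let $m$ be the mean of its table law. Write $\delta_u$ for a unit vector and fix a column $s$. Then
$$m_{uv}=w_{uv}\frac{Z(a-\delta_u,\,b-\delta_v)}{Z(a,b)}.\qquad\text{Define}\qquad y_{uv}=w_{uv}\frac{Z(a,\,b+\delta_s-\delta_v)}{Z(a+\delta_u,\,b+\delta_s)}.$$
The number $y_{uv}$ is the mean of $f_{uv}$ under margins $(a+\delta_u,b+\delta_s)$. Thus row $u$ of $y$ sums to $a_u+1$, and $\sum_e(y_e-x_e)\le n$.

*We claim that $m\le y$.* Fix $u,v$. Split each row $u'\ne u$ into $a_{u'}$ copies, and keep $u$ as one vertex. Split each column $v'$ into $b_{v'}$ copies, forming a set $S$. Let $v^\circ\in S$ be a copy of $v$, and let $s^\circ\notin S$ be an extra copy of $s$.

For a set $S'$ of column copies, consider assignments of $S'$ to row vertices that use each row copy exactly once and use $u$ any number of times. Let $Y(S')$ be their total weight. If $(a',b')$ are the corresponding margins, then $Y(S')=Z(a',b')\,b'!\prod_{u'\ne u}a_{u'}!$.

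Take an assignment $M$ of $S-v^\circ$ and an assignment $M'$ of $S+s^\circ$. Starting at $s^\circ$, follow edges of $M'$ and $M$ alternately until first reaching $u$. Every vertex other than $u$ has at most one edge in each assignment, and $s^\circ$ has none in $M$, so no vertex repeats. The walk can always continue until it reaches $u$. Exchanging the two assignments along this path preserves the product of their weights, and the exchange can be undone. Hence
$$Y(S-v^\circ)\,Y(S+s^\circ)\le Y(S-v^\circ+s^\circ)\,Y(S).$$
Since $(b-\delta_v)!\,(b+\delta_s)!\ge(b+\delta_s-\delta_v)!\,b!$, the claim follows.

Now $\log(y/x)-\theta$ is a row term plus a column term, and $m-x$ has zero margins. Using $y\ge m$ and $\log t\le t-1$,
$$\langle\theta,m-x\rangle=\Big\langle\log\frac yx,\,m-x\Big\rangle\ge\sum_em_e\log\frac{m_e}{x_e}-n.$$
On the other hand, summing the inequality $2\theta_em_e\le m_e\log(m_e/x_e)-m_e+x_ee^{2\theta_e}$ gives
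$$2\langle\theta,m-x\rangle\le\sum_em_e\log\frac{m_e}{x_e}+\sum_ex_e(e^{2\theta_e}-1-2\theta_e).$$
Subtracting shows that $\langle\theta,m-x\rangle$ is at most the right side of the theorem. Finally, $t\mapsto\log\mathbb E\,e^{t\langle\theta,f-x\rangle}$ is convex and vanishes at $0$. Its value at $1$ is at most its derivative there, which is $\langle\theta,m-x\rangle$. ∎

### C.3 The Calibrated Laplacian

In Appendices C.3–C.7 we assume (2), so $c\ge CD/2$. Since $x$ has equal row and column sums,
$$U:=\tfrac12\big(L(x)+L(x)^\top\big)=\tfrac12\sum_ex_e\partial_e\partial_e^\top.$$
Define $\alpha_u=U^{1/2}G\mathbf 1_u$, $\beta_e=U^{-1/2}\partial_e$ and $\omega_e=\|\beta_e\|^2$. The proof below also shows that the inverses exist.

**Lemma 9 (Geometry of Coverage).**

1. *$0\le G(v,u)\le G(u,u)\le1/c_u$ for $u\in I$. The last inequality is an equality when $R=\emptyset$.*
2. *If $S\subseteq[d]$ meets $I$, the edges leaving $S$ have $x$-weight at least $c$.*
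3. *$\|\alpha_u\|^2=G(u,u)$, $\ \sum_ex_e\beta_e\beta_e^\top=2\,\mathrm{Id}$, and $\omega_e\le d/c\le1$.*
4. *$0\le\ell_e\le1/c$ and $\sum_ex_e\ell_e^2\le d/c$.*

*Proof.* The vector $(N_u)$ is stationary for $P^*$. On the communicating class of $0$, which contains $I$, an excursion therefore visits $u$ an expected $N_u/K$ times and traverses $e$ an expected $x_e/K$ times. Part 2 follows, because an excursion that visits $S$ must leave it.

Next, $N_uG(v,u)$ is the expected number of visits to $u$, starting from $v$, before hitting $\{0\}\cup R$. This is largest for $v=u$. By the strong Markov property, the expected number of visits from $u$ before hitting $0$ is $(N_u/K)/(c_u/K)$. This proves part 1. Part 4 follows, since $\langle\ell,x\rangle=\operatorname{tr}(GL(x))=|I|$.

For $z=G\mathbf 1_u$ we have $\|\alpha_u\|^2=z^\top Uz=z^\top L(x)z=z_u$. The identity for the $\beta_e$ is the definition of $U$.

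To bound $\omega_e$, take any $z\in\mathbb R^V$ vanishing outside $I$. Its sorted values leave at most $d$ gaps. Each gap separates a nonempty subset of $I$ from the rest, so edges of total weight at least $2c$ cross it. By Cauchy–Schwarz,
$$z^\top Uz\ge c\sum_{\text{gaps}}(\text{gap})^2\ge\frac cd\,(\max z-\min z)^2.\tag{3}$$
Hence $\omega_e=\max_{z\ne0}(\partial_e^\top z)^2/z^\top Uz\le d/c$. ∎

### C.4 Concentration of the Proposal

**Lemma 10 (Proposal Concentration).** *If $\theta_e\le3$ for every $e$, then*
$$\log\mathbb E_\mu e^{\langle\theta,f-x\rangle}\le C_1\Big(D+\sum_ex_e\theta_e^2\Big).$$

*Proof.* Let $\nu(f)\propto g(f)P^f/f!$. This is a mixture of the laws $\nu_A\propto\big(\prod_{e\in A}f_e\big)P^f/f!$. Write $\chi_A$ for the indicator vector of $A$. Under $\nu_A$, the matrix $f-\chi_A$ follows the table law of $P$ with margins reduced by those of $\chi_A$. Let $x^A$ be the calibration for these margins.

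View $x-x^A$ as a flow of value $r$ in the bipartite graph of rows and columns. Decompose it into simple paths and cycles that agree with it in sign. If a cycle occurred, we could move $x$ and $x^A$ slightly toward each other along it. This would preserve their margins and, by strict convexity, decrease the sum of their objectives. So only paths occur, and $\|x-x^A\|_1\le r(2d+1)$.

Apply Theorem 5 to each $\nu_A$. For $\|\theta\|_\infty\le4$, replacing $x^A$ and $x^A+\chi_A$ by $x$ costs $O(D)$. Averaging over $A$ gives
$$\Lambda(\theta):=\log\mathbb E_\nu e^{\langle\theta,f-x\rangle}\le C_0\Big(D+\sum_ex_e\theta_e^2\Big).$$
By convexity of $\Lambda$,
$$\log\mathbb E_\mu e^{\langle\theta,f-x\rangle}=\Lambda(\theta+\ell)-\Lambda(\ell)\le\Lambda(\theta+\ell)+\Lambda(-\ell).$$
With Lemma 9(4), this proves the lemma when all $\theta_e\in[-1,3]$. In general put $\theta'=\max(\theta,-1)$. Since $f\ge0$, we have $\langle\theta,f-x\rangle\le\langle\theta',f-x\rangle+\sum_ex_e\theta_e^2$, and the general case follows. ∎

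### C.5 Decomposing the Fluctuation

Let $J=\{0\}\cup I$. For $e=(u,v)$ and $j\in J$, define
$$\psi_e^0=\sqrt c\,\alpha_u\beta_e^\top,\qquad\psi_e^j=c\,G(j,u)\,\beta_e\quad(j\in I).$$
Here and in Appendix C.6, the unmarked norm of a matrix is its Frobenius norm. By Lemma 9, for every $j$ and every $X$ in the corresponding space,
$$\|\psi^j_e\|^2\le\omega_e,\qquad\sum_ex_e\omega_e\le2d,\qquad\sum_ex_e\langle X,\psi_e^j\rangle^2\le2\|X\|^2.\tag{4}$$
Define the seminorm $\|\zeta\|_*=\max_{j\in J}\big\|\sum_e\zeta_e\psi_e^j\big\|$.

**Lemma 11 (Two-Part Decomposition).** *Let $t\ge D$ and $f\sim\mu$. With probability at least $1-e^{-t}$, there is a real vector $h$ with $0\le h\le f$ such that*
$$\|f-h-x\|_*\le C_2\sqrt t,\qquad\|h\|_1\le C_2t.$$

*Proof.* For $X=(X_j)_{j\in J}$ put $\theta_e(X)=\sum_j\langle X_j,\psi_e^j\rangle$. Let $\mathcal X=\{X:\sum_j\|X_j\|\le\sqrt t\}$. By the minimax theorem,
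$$\min_{0\le h\le f}\Big(\sqrt t\,\|f-h-x\|_*+\|h\|_1\Big)=\max_{X\in\mathcal X}\sum_e\Big(f_e\min(\theta_e(X),1)-x_e\theta_e(X)\Big).\tag{5}$$
We bound the right side by $C_2t$.

*A high-probability event.* Let $p=|J|\le D$. Consider the vectors $\lambda=(k_j/p)_{j\in J}$, where the $k_j$ are positive integers with sum at most $2p$. There are at most $4^p$ of them. Let $\gamma_\lambda$ be the law of independent centered Gaussians $Y_j$ with covariance $\lambda_j\mathrm{Id}$. Put
$$\varphi_e(Y)=\min(\theta_e(Y),2)+\omega_e,\qquad\Phi(Y)=\langle\varphi(Y),f-x\rangle-C_1\Big(D+\sum_ex_e\varphi_e(Y)^2\Big).$$
Since $\varphi_e\le3$, Lemma 10 gives $\mathbb E_\mu e^{\Phi(Y)}\le1$ for every $Y$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-e^{-t}$,
$$\mathbb E_{Y\sim\gamma_\lambda}e^{\Phi(Y)}\le4^pe^t\qquad\text{for every }\lambda.$$
Fix such an $f$. All remaining expectations are over $Y$.

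*Shifting the Gaussian.* Given $X\in\mathcal X$, choose $k_j=\lfloor p\|X_j\|/\sqrt t\rfloor+1$. These sum to at most $2p$, and $\|X_j\|\le\lambda_j\sqrt t$. The divergence of the law of $X+Y$ from $\gamma_\lambda$ is $\sum_j\|X_j\|^2/(2\lambda_j)\le t/2$. The Donsker–Varadhan inequality gives
$$\mathbb E\,\Phi(X+Y)\le t/2+t+p\log4\le3t.$$

*Removing the noise.* Write $\theta_e=\theta_e(X)$ and $\xi_e=\theta_e(Y)$. The variable $\xi_e$ is centered, with variance at most $2\omega_e$. Also
$$\min(\theta_e+\xi_e,2)\ge\min(\theta_e,1)+\xi_e-(\xi_e-1)_+\quad\text{and}\quad(\xi_e-1)_+\le\xi_e^2/4.$$
Consequently
$$\min(\theta_e,1)\le\mathbb E\,\varphi_e(X+Y)\le\theta_e+\omega_e,\qquad\mathbb E\,\varphi_e(X+Y)^2\le2\theta_e^2+6\omega_e.$$
By (4) and the triangle inequality, $\sum_ex_e\theta_e^2\le2t$. The sum in (5) is therefore at most
$$\mathbb E\langle\varphi(X+Y),f-x\rangle+2d\le3t+C_1(D+4t+12d)+2d\le C_2t.\qquad∎$$

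### C.6 Bounded Weights

*Proof of Theorem 6.* For an edge vector $\zeta$, put
$$B(\zeta)=U^{1/2}GL(\zeta)U^{-1/2}=\sum_{e=(u,v)}\zeta_e\alpha_u\beta_e^\top.$$
Then $F(x+\zeta)/F(x)=\det(\mathrm{Id}+B(\zeta))$ and $\operatorname{tr}B(\zeta)=\langle\ell,\zeta\rangle$.

*Step 1: $|\log W|\le1$ with probability at least $1-e^{-D}$.* Apply Lemma 11 with $t=D$. Put $y=f-h\ge0$, $\zeta=y-x$ and $\eta=C_2\sqrt{D/c}$. For $C$ large, $\eta\le1/2$. The matrix $B=B(\zeta)$ satisfies $\|B\|\le\eta$. So $F(y)>0$ and
$$\Big|\log\frac{F(y)}{F(x)}-\langle\ell,\zeta\rangle\Big|\le\sum_{k\ge2}\frac{\eta^k}{k}\le\eta^2.\tag{6}$$

Let $G_y=L(y)^{-1}$. For $j\in I$, the resolvent identity gives
$$G_y(j,j)=G(j,j)-\Big(\frac1c\sum_e\zeta_e\psi_e^j\Big)^{\!\top}(\mathrm{Id}+B)^{-1}\alpha_j\le\frac1c+\frac\eta{\sqrt c}\cdot\frac2{\sqrt c}\le\frac2c.$$

We now restore $h$. Let $E$ be the diagonal matrix on $I$ with $E_{uu}=\sum_vh_{uv}$. Redirecting all edges of $h$ to the root cannot decrease the total forest weight. Hence
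$$F(y)\le F(f)\le\det(L(y)+E).$$
For $s\ge0$, the matrix $(L(y)+sE)^{-1}$ is the Green's function of the continuous-time chain with rates $y$ and additional killing rates $sE$. It is therefore entrywise at most $G_y$. Integrating the derivative of $\log\det(L(y)+sE)$ over $s\in[0,1]$ gives
$$0\le\log\frac{F(f)}{F(y)}\le\frac{2\|h\|_1}c.$$
Combine this with (6) and $0\le\langle\ell,h\rangle\le\|h\|_1/c$. We obtain $|\log W|\le\eta^2+2C_2D/c\le1$ for $C$ large.

*Step 2: the second moment.* Apply Lemma 11 with any $t\ge D$. Since $\|\alpha_u\|\|\beta_e\|\le\sqrt d/c$,
$$\|B(f-x)\|\le C_2\big(\sqrt{t/c}+t\sqrt d/c\big).$$
For any matrix $B$ of order at most $d$, both $\log|\det(\mathrm{Id}+B)|$ and $|\operatorname{tr}B|$ are at most the trace norm, which is at most $\sqrt d\,\|B\|$. So, with probability at least $1-e^{-t}$,
$$\log W\le2C_2\big(\sqrt{dt/c}+td/c\big)\le t/4$$
for $C$ large. Together with Step 1, $H\le W$ and $D\ge2$, this yields
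$$\mathbb E H^2\le e^2+e^{D/2}e^{-D}+\int_D^\infty\tfrac12e^{t/2}e^{-t}\,dt\le9.$$

*Step 3: connectivity.* Suppose $g(f)>0$ and $\tau(f)=0$. The set $S$ of vertices that cannot reach $0$ is nonempty, and no edge of $f$ leaves it. Because $f$ contains an exit set, $S$ meets $I$.

For a fixed $S\subseteq[d]$ meeting $I$, apply Lemma 10 with $\theta=-1/(2C_1)$ on the edges leaving $S$ and $\theta=0$ elsewhere. By Markov's inequality and Lemma 9(2), $f$ misses all these edges with probability at most $\exp(C_1D-c/(4C_1))$. A union bound over at most $2^d$ sets gives $\Pr_\mu[\tau(f)=0]\le1/4$ for $C$ large.

*Step 4: the first moment.* Suppose $\tau(f)>0$. Let $G'$ be the inverse Laplacian of $f$ with $0$ as the only root. Jacobi's identity gives $F(f)/\tau(f)=\det G'[R,R]$.

Every cut of $f$ carries weight at least $1$ in each direction. So the argument for (3) applies to $f$, with $1$ in place of $c$. For $z$ the $u$-th column of $G'$, it gives $z_u\ge z_u^2/d$. Thus $0\le G'(v,u)\le G'(u,u)\le d$, and $F(f)/\tau(f)\le r!\,d^r\le T^{2r}$.

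Also $g(f)\le T^r$, so $H\ge T^{-3r}W$ whenever $\tau(f)>0$. By Steps 1 and 3,
$$\mathbb EH\ge T^{-3r}e^{-1}\big(1-e^{-2}-\tfrac14\big)\ge T^{-3r}/5.\qquad∎$$

### C.7 Joint Sampling

*Proof of Theorem 3.* Enumerate the at most $(d+1)^r$ exit sets in the support of $P$. For each, test by network flow whether the reduced margins admit a table. If none does, then $\tau\le Fg=0$ on all tables and the request is infeasible. Otherwise $\mathbb E_\mu H>0$ by Theorem 6, so it is feasible. When $R=\emptyset$, a table exists because $x$ does.

The law $\mu$ is a mixture, over exit sets $A$, of table laws with weights $w=Pe^\ell$, shifted by $\chi_A$. The mixture weight of $A$ is proportional to $\prod_{e\in A}w_e$ times the corresponding partition function. By Section 2, we can sample $\mu$ and estimate its normalizer to any inverse-polynomial accuracy.

Take $\Gamma=50T^{3r}/\varepsilon$. An accepted table has law proportional to $\mu\min(H,\Gamma)$. Its total variation distance from the target is at most
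$$\frac{\mathbb E(H-\Gamma)_+}{\mathbb EH}\le\frac{\mathbb EH^2}{4\Gamma\,\mathbb EH}\le\frac\varepsilon4.$$
Each round accepts with probability $\Omega(\varepsilon T^{-6r})$. Stop after $O(T^{6r}\varepsilon^{-1}\log(4/\varepsilon))$ rounds, and make the total error of the proposal samples at most $\varepsilon/4$. Lemma 1 then produces the corpus.

By (1), the probability of the request is an explicit factor times the normalizer of $\mu$ times $\mathbb E_\mu H$. By Theorem 6 and Chebyshev's inequality, $O(T^{6r}\varepsilon^{-2})$ samples estimate the last quantity.

It remains to address precision. The table $x$ minimizes a $(1/T)$-strongly convex function over a rational polytope, so it can be computed to inverse-polynomial accuracy in polynomial time. The operator norm of $G$ is at most $d/c\le1$. We can thus compute $\tilde\ell$, with rational $e^{\tilde\ell_e}$, satisfying $\|\tilde\ell-\ell\|_\infty\le1/T$. We can also compute $F(x)e^{-\langle\ell,x\rangle}$ within a factor of $2$.

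Use these values in the definitions of both $\mu$ and $H$. Their product remains exactly proportional to (1). Since $\|f\|_1=T$, each changes pointwise by a bounded factor, which affects only the constants above. ∎

### C.8 The Coverage Threshold

*Proof of Theorem 7.* Take a 3-CNF formula with $k\ge2$ distinct clauses. Put $J=\lceil\log_2k\rceil$, and let $M\ge2^J$ be a power of two.

*An integer system.* We use nonnegative integer variables with capacities. For $0\le j\le J$, the variable $\phi_j$ has capacity $2^j$. All other variables have capacity $1$. The equations are
$$\phi_0+\sigma=1,\qquad\phi_j+\sum_{i=1}^{2^j}\epsilon_{j,i}=2^j\quad(1\le j\le J),\qquad y+\bar y=1,$$
with one equation of the last type for each Boolean variable. Every variable occurs in exactly one equation. Setting every variable to half its capacity gives a fractional solution.

A *demand* is a set of variables of which at least one must be positive. The demands are:

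- $\{\sigma\}$;
- $\{\phi_{j-1},\epsilon_{j,i}\}$ for all $j,i$;
- $\phi_J$ together with the literals of a clause, for each clause.

The first variable listed in a demand is its *anchor*.

In an integer solution meeting all demands, $\sigma=1$, so $\phi_0=0$. If $\phi_{j-1}=0$, then every $\epsilon_{j,i}=1$, so $\phi_j=0$. Hence $\phi_J=0$, and the literals satisfy the formula. Conversely, every satisfying assignment gives such a solution.

*Wires.* We encode the equations by *senders* and *receivers*. Each must send or receive a prescribed amount, its *margin*, along edges called wires.

Each equation gets one sender and one receiver, with margin equal to its right side. A variable of capacity $\kappa$ gets a chain of *links*. A link consists of a sender and a receiver of margin $\kappa$, with a wire from the former to the latter. Further wires run from the equation's sender to the first link's receiver, from each link's sender to the next link's receiver, and from the last link's sender to the equation's receiver.

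If the first wire of a chain carries $\phi$, then all wires inside its links carry $\kappa-\phi$, and all its other wires carry $\phi$. Wire flows therefore correspond exactly to solutions of the equations.

*Blocks.* There is one block for each demand, and a root block. A variable of capacity $\kappa$ has $M/\kappa$ links in each demand that it anchors, and one link in each other demand containing it. Along its chain, these alternate with links of the root block, beginning and ending with a root link. The senders and receivers of the equations belong to the root block.

*The automaton.* Give each block a hub state.

- A sender $s$ of margin $b$ is a state with requested count $M+b$. It has an auxiliary state $s'$ of count $M$, and edges $\text{hub}\to s\to s'\to\text{hub}$.
- A receiver $t$ of margin $b$ is a state with requested count $M+b$. It has an auxiliary state $t'$ of count $M$, and edges $\text{hub}\to t'\to t\to\text{hub}$.

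The counts force the flow on all these edges, make it at least $M$, and leave exactly the prescribed margins for the wires. Within each block, senders and receivers come in pairs of equal margin. So each hub has equal forced inflow and outflow, and we request that count for it.

The root hub plays the role of $0$: split it into an initial and a final state, and let $K$ be its count. All other states are tasks. Label each transition by its target, which makes the automaton deterministic.

Let $x$ be the flow given by the half-capacity solution. It is positive on every edge. Set the transition weights to $x_{uv}/N_u$. The request then equals the expected counts, and its calibration is $x$.

Each block is strongly connected by forced edges. A demand block is joined to the rest only by wires to and from the root block, and these carry the values of its variables. So a table has $\tau>0$ exactly when all demands are met. By (1), the request is feasible exactly when the formula is satisfiable.

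*Size and coverage.* Each of $\sigma,\phi_0,\dots,\phi_J$ has at most $2M$ links in demand blocks. The other variables have $O(k)$ links in total. Hence $M\le d=O(MJ)$.

For $z\in\mathbb R^V$ with $z_0=0$, put $\mathcal E=\sum_{u,v}x_{uv}(z_u-z_v)^2$. Let $a$ be the hub of a demand whose anchor has capacity $\kappa$. Each anchor link gives a path of length three from $a$ to $0$, through the link's sender and the next link's receiver. These $M/\kappa$ paths are edge-disjoint, and all their edges carry at least $\kappa/2$. Thus $\mathcal E\ge Mz_a^2/6$.

Every other state is adjacent to its hub by an edge carrying at least $M$. So $z_u^2\le(1+\sqrt6)^2\mathcal E/M\le12\mathcal E/M$ for every $u$. Take $R=\emptyset$ and $z=G\mathbf 1_u$. As in Lemma 9, $\mathcal E=2z_u$ and $z_u=1/c_u$. These identities do not use (2). Therefore
$$c_u\ge\frac M{24}\ge\frac d{C_3\log k}.$$

For part 1, take $M$ polynomial in $k$ and at least $k^{C_3\gamma}$. Then $c_u\ge\gamma d/\log d$. A sampler would decide feasibility with one-sided error: run it for its time bound and check its output.

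For part 2, take $M=2^{J+\lceil k^{1/4}\rceil}$. Then $\log\log d=\Omega(\log k)$, so $c_u\ge\delta d/\log\log d$ for large $k$. A formula on $n$ variables has $k=O(n^3)$. A polynomial-time sampler would therefore solve 3-SAT in randomized time $2^{O(n^{3/4})}$, contradicting the hypothesis. ∎

### C.9 Symbol Interventions

*Proof of Theorem 8.* Put $m=n^4$, $K=n^{6k+5}$ and $\beta=2K$. Let $q$ be a prime in $[\beta n,2\beta n]$, and draw $A\in\mathbb Z_q^{n\times m}$ uniformly. Expand its entries in binary to obtain $A'\in\{0,1\}^{b\times m}$, where $b=n\lceil\log_2q\rceil$. Then $A'z=0$ implies $Az\equiv0\pmod q$.

Index the columns by pairs $j=(j_0,j_1)\in[n^2]^2$. Let $w_j$ be the string of length $b$ whose $i$-th symbol is the triple
$$\big(i,\ j_{\,i\bmod2},\ A'_{ij}\big).$$
The model is the uniform distribution on these $m$ strings, over the symbols that occur in them. Any two consecutive symbols determine $j$ and the position, so this is a trigram model. Its alphabet has size $d\le2bn^2=O(n^3\log n)$. Its prefix tree is a deterministic PFA with $|Q|\le mb+1\le n^6$ for large $n$.

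Let $u\in\mathbb Z^m$ record how often each string occurs in the corpus. By a Chernoff bound, every $u_j\ge K/(2m)\ge|Q|^k$, except with negligible probability. This proves part 1.

Suppose the algorithm returns a corpus with the same symbol counts and with multiplicities $u'$. Summing the counts of the symbols $(i,\cdot,1)$ shows that $A'u'=A'u$. Also $\|u-u'\|_2\le2K$. So $u-u'$ solves SIS unless $u'=u$.

Fix $A$ and the algorithm's random bits. There are at most $(K+1)^d$ requests, so $u'=u$ holds for at most $(K+1)^d$ values of $u$. Each $u$ with all entries positive has probability at most $2^{-\lfloor m/2\rfloor}$. To see this, pair the strings and condition on the total of each pair. The splits are independent binomials with parameter $1/2$, whose atoms are at most $1/2$.

Since $d\log(K+1)=O(n^3\log^2n)=o(m)$, the event $u'=u$ has negligible probability. The algorithm therefore solves SIS with non-negligible probability. ∎
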